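# Optimal Generalization Bounds for Structured Output Prediction with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured output prediction deals with outputs such as tag sequences, trees and segmentations, whose number is exponential in their size. For linear scoring functions on a factor graph, the high-probability margin bound of Mustafa, Lei, Ledent and Kloft has order $\sqrt{\log(md)}\,\log(m)/\sqrt m$, where $m$ is the sample size and $d$ is the number of labels per factor. We remove both logarithms. We construct a scoring function on the same factor graph whose margin risk exceeds the empirical margin risk of every hypothesis by $O(1/\sqrt m)$ with high probability, whatever the value of $d$. The result extends to arbitrary hypothesis classes, with a Rademacher complexity that involves only the observed labels. For linear classes, a lower bound matches our complexity term in every parameter. Our scoring function is not linear, and we prove that this is unavoidable. We also treat weakly dependent data.

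## 1 Introduction

In structured output prediction (SOP), a model assigns several interdependent labels at once, for example to the words of a sentence or the pixels of an image. A standard model scores each output by a sum of local terms, one for each factor of a graph, and predicts the output of highest score. The number $d$ of labels seen by a factor is exponential in the number of variables it touches. It is therefore important to know how the required amount of data grows with $d$.

Cortes et al. [2016] obtained margin bounds of order $\sqrt{d/m}$ for general losses and factor graphs. Mustafa et al. [2021] reduced this to $\sqrt{\log(md)}\,\log(m)/\sqrt m$. They also gave bounds free of $d$, which hold in expectation and need a convex loss. They asked whether the logarithm of $d$ is essential for high-probability bounds, and whether convexity can be dropped. The second question matters because the margin loss is truncated at the largest value of the task loss, which makes it nonconvex.

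We answer both questions. Our contributions are the following.

1. We prove a high-probability bound for the truncated margin loss with no dependency on $d$ and no logarithm of $m$. It holds for a *pessimistic* scoring function, which gives each local label the lowest score that the data leave plausible. It applies to every bounded task loss, factor graph and hypothesis class. We also give a version in expectation with leading constant $2$.

2. We prove a matching lower bound for linear classes. This determines the minimax excess risk up to an absolute constant for every $d\ge2$.

3. We show that every learner that outputs a *linear* scoring function loses a factor of order at least $(\log d)^{1/4}$. A dependency on $d$ is thus essential inside the linear class and avoidable outside it.

4. We carry the high-probability bound over to weakly dependent examples.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 treats dependent data, and Section 6 concludes. Proofs are in the supplementary material.

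## 2 Related Work

We begin with SOP. Early margin bounds are due to Taskar et al. [2003] and McAllester [2007]. The closest results to ours are those of Mustafa et al. [2021] and Li and Liu [2021]. Both obtain a logarithmic dependency on the label set for Lipschitz losses. Li and Liu also obtain faster rates under smoothness, and bounds free of the label set under an additional capacity condition. We assume neither. For the untruncated hinge loss, convex optimization gives bounds free of $d$ [Shalev-Shwartz et al., 2010]. These compare with the best hinge risk, which a small fraction of outliers can make much larger than the best truncated risk.

We next turn to multi-class classification. Lei et al. [2019] proved uniform bounds that are logarithmic in the number of classes. For the zero-one loss and separable data, Daniely and Shalev-Shwartz [2014] showed that some empirical risk minimizers must pay this logarithm while the perceptron does not. They also showed that optimal learners may have to leave the hypothesis class. See Pabbaraju [2026] for recent work on optimal multi-class sample complexity. Our setting has a general task loss, no separability, and the margin risk on both sides of the bound.

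Our proofs borrow several ideas.

- Replacing examples one at a time by random linear terms is the random playout method of Cesa-Bianchi and Shamir [2011] and Rakhlin et al. [2012].
- Penalized lower envelopes express pessimism in offline reinforcement learning [Xie et al., 2021].
- Aden-Ali et al. [2023] used a forward and a backward martingale to obtain high-probability bounds without uniform convergence.
- Our selection step is a Gibbs estimator [Catoni, 2007].
- The lower bound for linear learners uses random subsets of a code, following Feldman [2016].

The new step in the upper bound is Lemma 2. It shows that, for a pessimistic score, the playout needs only the observed labels.

## 3 Problem Formulation

We use the setting of Mustafa et al. [2021]. Let $\mathcal X$ be an input space and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$ a finite output space. A factor graph has a set $F$ of factors, each attached to some of the $l$ variables. We write $y_f\in\mathcal Y_f$ for the part of $y$ seen by $f$, and $d=\max_f|\mathcal Y_f|$.

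A *scoring function* is a tuple $h=(h_f)_{f\in F}$ of maps $h_f:\mathcal X\times\mathcal Y_f\to\mathbb R$. It assigns the score
$$h(x,y)=\sum_{f\in F}h_f(x,y_f)$$
and predicts a maximizer over $y$. For $z=(x,y)$ we abbreviate $h_f(z)=h_f(x,y_f)$.

Let $L:\mathcal Y\times\mathcal Y\to\mathbb R_+$ be a task loss with $L(y,y)=0$ and maximum $M>0$. For $\rho>0$, the margin loss is
$$L_\rho(z,h)=\Phi^*\Big(\max_{y'\ne y}\Big\{L(y',y)-\frac{h(x,y)-h(x,y')}{\rho}\Big\}\Big),$$
where $\Phi^*(r)=\min\{M,\max\{0,r\}\}$. It dominates the task loss of the prediction.

The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$. We write $R(h)=\mathbb E_{z\sim\mathcal D}L_\rho(z,h)$, and $R_T(h)$ for the average of $L_\rho(\cdot,h)$ over a sample $T$.

A hypothesis class $\mathcal H$ is any nonempty set of scoring functions with $\sup_{h\in\mathcal H}|h_f(x,v)|<\infty$ for all $f,x,v$. For measurability, we assume that every member is a pointwise limit of a sequence from a fixed countable subclass.

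The main example is the linear class $\mathcal H_p$, where
$$h_f(x,v)=\langle w,\Psi_f(x,v)\rangle,\qquad w\in\mathbb R^D,\quad\|w\|_p\le\Lambda .$$
Here $1<p\le2$, $q=p/(p-1)$, and $\|\Psi_f(x,v)\|_q\le\Psi^*$. Put
$$B=\Psi^*\Lambda|F|/\rho .$$
Theorems 1 and 2 of Mustafa et al. [2021] give, with probability at least $1-\delta$ and for all $h\in\mathcal H_p$,
$$R(h)\le R_S(h)+\frac8m+\frac{288\sqrt{q-1}\,B}{\sqrt m}\,\tilde L+M\sqrt{\frac{\log(1/\delta)}{2m}},\tag{1}$$
where $\tilde L=\sqrt{\log(2md|F|(8Bm+3)+1)}\,\log m$.

## 4 Main Results

The proof of (1) uses Lipschitz continuity of the loss in the $\ell_\infty$-norm. It approximates the scores of all labels from both sides, which is where $d$ enters. We use a one-sided property instead: underestimating the score of a wrong label never increases the loss.

**Lemma 1.** *For all scoring functions $g,h$ and all $z=(x,y)$,*
$$L_\rho(z,g)\le L_\rho(z,h)+\frac1\rho\max_{y'\in\mathcal Y}\big[(g-h)(x,y')-(g-h)(x,y)\big].$$

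This suggests lowering every score about which we are uncertain. We then pay only for the uncertainty at the true label. Throughout, let $\lambda=2|F|/\rho$.

**Definition 1 (Pessimistic score).** For a bounded cost $C:\mathcal H\to\mathbb R$, define the scoring function $h^C$ by
$$h^C_f(x,v)=\inf_{h\in\mathcal H}\Big\{h_f(x,v)+\frac{C(h)-\inf C}{\lambda}\Big\}.$$

The next lemma bounds the loss of $h^C$ by two changes in the optimal cost.

**Lemma 2.** *Let $\sigma$ be a uniform sign and $f$ an independent uniform factor. Define*
$$\alpha_C(z)=\inf_{h\in\mathcal H}\big[C(h)+L_\rho(z,h)\big]-\inf C,$$
$$\gamma_C(z)=\inf C-\mathbb E_{\sigma,f}\inf_{h\in\mathcal H}\big[C(h)-\lambda\sigma h_f(z)\big].$$
*Then $\alpha_C(z)\in[0,M]$, $\gamma_C(z)\ge0$, and*
$$L_\rho(z,h^C)\le\alpha_C(z)+\gamma_C(z).$$

### 4.1 Generalization Bounds with High Probability

A *seed* of length $n$ is a sequence $\omega=(\sigma_i,f_i)_{i=1}^n$ of uniform signs and uniform factors, all independent.

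**Definition 2 (Observed-label complexity).** For $T=(z_1,\dots,z_n)$, let
$$\mathfrak R^{\rm obs}_T(\mathcal H)=\frac{|F|}{n}\,\mathbb E_\omega\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih_{f_i}(z_i).$$

This is the Rademacher complexity of a scalar class. Each example contributes one local score, evaluated at its own label.

Given samples $T=(z_i)_{i=1}^n$ and $T'=(z_i')_{i=1}^n$, a seed $\omega$ and an index $t\in[n]$, define the cost
$$C_{t,\omega}(h)=\sum_{i<t}L_\rho(z_i,h)-\lambda\sum_{i>t}\sigma_ih_{f_i}(z_i').\tag{2}$$

**Algorithm.** Let $m\ge3$, $n=\lfloor m/3\rfloor$ and $\eta=\sqrt{8n\log(1/\delta)}/M$.

1. Permute $S$ uniformly at random. Let $T,T',T''$ be its first three blocks of $n$ examples.
2. Draw independent seeds $\omega_1,\dots,\omega_n$. Let $h^t$ be the pessimistic score for the cost $C_{t,\omega_t}$.
3. Return $\hat h=h^t$ with probability proportional to $\exp(-\eta R_{T''}(h^t))$.

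**Theorem 1.** *Let $\mathcal H$ be any hypothesis class and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the algorithm, every $h\in\mathcal H$ satisfies*
$$R(\hat h)\le R_S(h)+\frac2\rho\,\mathfrak R^{\rm obs}_{T'}(\mathcal H)+6M\sqrt{\frac{\log(1/\delta)}{2n}} .$$

As $t$ grows, the cost (2) exchanges random linear terms for losses. Lemma 2 bounds the loss of the $t$-th candidate by the effect of one exchange. These effects telescope to the smallest empirical loss plus the complexity term. No covering number or entropy integral is needed, so no logarithm appears.

**Corollary 1 (Linear classes).** *Let $\mathcal H=\mathcal H_p$. With probability at least $1-\delta$, every $h\in\mathcal H_p$ satisfies*
$$R(\hat h)\le R_S(h)+\frac{5\sqrt{q-1}\,\Psi^*\Lambda|F|}{\rho\sqrt m}+10M\sqrt{\frac{\log(1/\delta)}{m}}.\tag{3}$$

**Remark 1.** We compare (3) with (1). The assumptions, loss, margin $\rho$ and factor graph are the same. The factor $288\tilde L$ becomes $5$, while the confidence term has a larger absolute constant. The bound (1) is vacuous once $\log d$ reaches order $mM^2/B^2$, whereas (3) is unaffected by $d$.

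The left side of (3) is the risk of $\hat h$, so (3) is not a uniform convergence statement. Theorem 4 shows that neither a uniform bound nor a linear $\hat h$ can achieve it.

**Remark 2.** For a new input, the factor tables of $\hat h$ require at most $d|F|$ minimizations over $\mathcal H$ of an empirical risk plus a linear term. Prediction is then ordinary inference on the original graph. Training takes at most $n^2d|F|$ such minimizations and $n^2$ further evaluations of the margin loss. Like the minimization of $R_S$ itself, these problems are nonconvex. We do not claim polynomial running time.

**Remark 3.** Any class can also be viewed as having one factor that contains all variables. For $\mathcal H_p$, this replaces $|F|\Psi^*$ in (3) by
$$\Big(\frac1n\sum_{z\in T'}\Big\|\sum_{f\in F}\Psi_f(z)\Big\|_q^2\Big)^{1/2}.$$
If $q=2$ and the factors have orthogonal features at the observed outputs, this is at most $\sqrt{|F|}\,\Psi^*$. The resulting $\hat h$ need not decompose over the original graph.

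### 4.2 Generalization Bounds in Expectation

In expectation, neither sample splitting nor selection is needed.

**Theorem 2.** *Take $T=T'=S$ in (2). Let $\hat h$ be the pessimistic score for a uniform $t\in[m]$ and a random seed. Then, for any class $\mathcal H$,*
$$\mathbb E R(\hat h)\le\mathbb E\inf_{h\in\mathcal H}R_S(h)+\frac2\rho\,\mathbb E\,\mathfrak R^{\rm obs}_S(\mathcal H).$$
*In particular, for $\mathcal H=\mathcal H_p$,*
$$\mathbb E R(\hat h)-\inf_{h\in\mathcal H_p}R(h)\le\frac{2\sqrt{q-1}\,B}{\sqrt m}.$$

**Remark 4.** The stability bounds of Mustafa et al. [2021] rely on convexity in $w$, which holds if the truncation at $M$ is removed. Theorem 2 gives their rate for the truncated loss, and it allows nonconvex classes.

### 4.3 Lower Bounds

In this subsection, $L$ is the Hamming loss scaled to have maximum $M$. Learners may be randomized. We first show that our complexity term is optimal, even if the learner is judged only by its task loss.

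**Theorem 3.** *Fix $p,\Lambda,\Psi^*,|F|,\rho,M,m$ with $B\ge3M$, and fix any $d\ge2$. There is a problem with these parameters on which every learner, returning any predictor $\hat y:\mathcal X\to\mathcal Y$, satisfies*
$$\mathbb E\,L(\hat y(x),y)-\inf_{h\in\mathcal H_p}R(h)\ge\frac1{60}\min\Big\{M,\frac{\sqrt{q-1}\,B}{\sqrt m}\Big\}$$
*for some distribution $\mathcal D$. The expectation includes a fresh example $(x,y)\sim\mathcal D$.*

For $B\ge3M$, Theorems 2 and 3 show that the worst-case minimax excess risk is
$$\Theta\Big(\min\Big\{M,\ \frac{\sqrt{q-1}\,\Psi^*\Lambda|F|}{\rho\sqrt m}\Big\}\Big)$$
for every $d\ge2$. The two bounds differ by a factor of at most $120$. Linear scoring functions cannot reach this rate.

**Theorem 4.** *Let $d=8^k$ for an integer $k\ge1$. Suppose that $B\ge\sqrt{q-1}\,M$ and $m\ge k^{3/2}B^2/M^2$. There is a problem with these parameters on which every learner that returns a linear score $h^{\hat w}$, with $\hat w\in\mathbb R^D$ of any norm, satisfies*
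$$\mathbb E R(h^{\hat w})-\inf_{h\in\mathcal H_p}R(h)\ge\frac{B\,k^{1/4}}{2000\sqrt{(q-1)m}}$$
*for some distribution $\mathcal D$.*

**Remark 5.** Suppose that (3) held, with any absolute constants, for a linear $\hat h$. This includes a uniform bound applied to an empirical risk minimizer. Taking $\delta=1/m$ would give expected excess risk $O(\sqrt{\log(m)/m})$ for all $d$. This contradicts Theorem 4 with the largest admissible $k$.

For the same reason, regularized risk minimization and stochastic gradient descent have no $O(1/\sqrt m)$ bound free of $d$ for the truncated loss. Theorem 4 concerns the margin risk, which is the quantity in (1). It makes no claim about the task risk of linear predictors.

### 4.4 Applications

We revisit the three kinds of models considered by Mustafa et al. [2021], leaving out the confidence term.

**Example 1 (Markov networks).** Consider a chain of $l$ variables with $c$ values each and factors on windows of $v$ variables, so that $d=c^v$. Take $p=2$ and the Hamming loss, and divide the risk by $l$. All three bounds are then multiples of $\Lambda\Psi^*/(\rho\sqrt m)$. For fixed $\Lambda\Psi^*/\rho$, the multipliers have the following orders.

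| Bound | Multiplier |
|---|---|
| Cortes et al. [2016] | $c^{v/2}$ |
| Mustafa et al. [2021] | $\sqrt{v\log c+\log(ml)}\,\log m$ |
| Corollary 1 | $1$ |

**Example 2 (Multi-class classification).** Let $h(x,y)=\langle w_y,x\rangle$, with $\|x\|_2\le1$ and $\|w_y\|_2\le\Lambda$ for each of $c$ classes. The full parameter has norm up to $\Lambda\sqrt c$, so (1) grows at least like $\sqrt c$. If class $y$ occurs $m_y$ times in $S$, then
$$\mathfrak R^{\rm obs}_S(\mathcal H)=\frac\Lambda m\sum_y\mathbb E\Big\|\sum_{i:y_i=y}\sigma_ix_i\Big\|_2\le\frac\Lambda m\sum_y\sqrt{m_y}.$$
Theorem 2 gives excess risk at most $2\Lambda\sum_y\sqrt{\mathbb P(y)}/(\rho\sqrt m)$. This is bounded uniformly in $c$ when the class probabilities follow a power law with exponent above $2$.

**Example 3 (Neural networks).** Let $h_f(x,v)=N(\Psi_f(x,v))$ with $\|\Psi_f\|_2\le\Psi^*$. Here $N$ is a scalar ReLU network without biases, whose $r$ layers have Frobenius norms at most $\Lambda_1,\dots,\Lambda_r$. Theorem 1 of Golowich et al. [2018], applied for fixed factors $f_i$, gives
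$$\mathfrak R^{\rm obs}_{T'}(\mathcal H)\le\frac{|F|\Psi^*\big(\sqrt{2r\log2}+1\big)\prod_{j=1}^r\Lambda_j}{\sqrt n}.$$
The resulting bound depends on neither the number of labels nor the number of weights.

## 5 Learning from Weakly Dependent Examples

Suppose now that $S$ consists of $m$ independent documents. Each is a sequence of $J$ examples from a stationary process with marginal $\mathcal D$. Its mixing coefficients are
$$\beta(a)=\sup_j\ \mathbb E\sup_{A\in\sigma(z^{j+a},z^{j+a+1},\dots)}\big|\mathbb P(A\mid z^1,\dots,z^j)-\mathbb P(A)\big|.$$
Let $2a$ divide $J$, and assume $N=mJ/(2a)\ge3$.

Cut each document into blocks of length $a$, and independently pick one uniform example from each block. The even and odd blocks give samples $S^0$ and $S^1$ of size $N$. Run the algorithm of Section 4.1 on the one with the smaller minimal empirical risk.

**Theorem 5.** *With probability at least $1-3\delta-2m(\frac J{2a}-1)\beta(a)$, every $h\in\mathcal H_p$ satisfies*
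$$R(\hat h)\le R_S(h)+\Big(5\sqrt{q-1}\,B+11M\sqrt{\log(1/\delta)}\Big)\sqrt{\frac{2a}{mJ}} .$$

**Remark 6.** The effective sample size and the mixing penalty are those in Theorem 5 of Mustafa et al. [2021]. The logarithmic factors in their complexity term are absent.

## 6 Conclusion

We have shown that the size of the label set has no effect on the minimax excess margin risk of norm-bounded linear models in SOP. A pessimistic score on the original factor graph attains the optimal rate with high probability, while linear scores cannot. For general classes, it suffices to control the scores of the observed labels.

Two questions remain. One is whether the optimal rate can be reached without solving new optimization problems at prediction time. The other is whether localizing the observed-label complexity gives faster rates when the best margin risk is small.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
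- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *NeurIPS*, 2011.
- C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NeurIPS*, 2016.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica*, 1981.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 2019.
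- S. Li and Y. Liu. Towards sharper generalization bounds for structured prediction. *NeurIPS*, 2021.
- D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, 2007.
- W. Mustafa, Y. Lei, A. Ledent and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NeurIPS*, 2003.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
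- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

# Supplementary Material

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $s$ be the last term in the claimed inequality. Taking $y'=y$ shows that $s\ge0$. Replacing $h$ by $g$ raises each term of the maximum inside $\Phi^*$ by at most $s$. The claim follows because $\Phi^*$ is nondecreasing and $1$-Lipschitz. ∎

**Proof of Lemma 2.** Adding a constant to $C$ changes nothing, so assume $\inf C=0$. Since $0\le L_\rho\le M$, we have $\alpha_C(z)\in[0,M]$. Define
$$u_f=\sup_{h\in\mathcal H}\{h_f(z)-C(h)/\lambda\}.$$
The infimum under the expectation in $\gamma_C(z)$ equals $-\lambda u_f$ for $\sigma=1$, and $\lambda h_f^C(z)$ for $\sigma=-1$. Hence
$$\gamma_C(z)=\frac1\rho\sum_{f\in F}\big(u_f-h^C_f(z)\big).\tag{A.1}$$
For each $h\in\mathcal H$ we have $u_f-h_f^C(z)\ge-2C(h)/\lambda$. Letting $C(h)\to0$ gives $\gamma_C(z)\ge0$.

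Now fix $h\in\mathcal H$. Summing Definition 1 over the factors gives, for every $y'$,
$$h^C(x,y')-h(x,y')\le\rho\,C(h)/2 .$$
At the true label, the definition of $u_f$ and (A.1) give
$$h(x,y)-h^C(x,y)\le\rho\,C(h)/2+\rho\,\gamma_C(z).$$
By Lemma 1,
$$L_\rho(z,h^C)\le L_\rho(z,h)+C(h)+\gamma_C(z).$$
Taking the infimum over $h$ finishes the proof. ∎

## B Proofs of the Generalization Bounds

Write $\alpha_{t,\omega}$ and $\gamma_{t,\omega}$ for the functions of Lemma 2 with cost $C_{t,\omega}$. Theorems 1 and 2 both rest on a deterministic identity.

**Lemma 3.** *For all sequences $T,T'$ of length $n$,*
$$\frac1n\sum_{t=1}^n\mathbb E_\omega\big[\alpha_{t,\omega}(z_t)+\gamma_{t,\omega}(z'_t)\big]=\inf_{h\in\mathcal H}R_T(h)+\frac2\rho\,\mathfrak R^{\rm obs}_{T'}(\mathcal H).$$

**Proof.** For $0\le t\le n$, put
$$U_t=\mathbb E_\omega\inf_{h\in\mathcal H}\Big[\sum_{i\le t}L_\rho(z_i,h)-\lambda\sum_{i>t}\sigma_ih_{f_i}(z_i')\Big].$$
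The cost $C_{t,\omega}$ does not involve $(\sigma_t,f_t)$, so this pair can serve as $(\sigma,f)$ in Lemma 2. Therefore
$$\mathbb E_\omega\alpha_{t,\omega}(z_t)=U_t-\mathbb E_\omega\inf C_{t,\omega},\qquad
\mathbb E_\omega\gamma_{t,\omega}(z'_t)=\mathbb E_\omega\inf C_{t,\omega}-U_{t-1}.$$
The sum over $t$ is $U_n-U_0$. Finally, $U_n=n\inf_hR_T(h)$ and $U_0=-(2n/\rho)\,\mathfrak R^{\rm obs}_{T'}(\mathcal H)$. ∎

### B.1 Bounds with High Probability

**Proof of Theorem 1.** The permutation is independent of $S$. Thus $T,T',T''$ are independent samples from $\mathcal D^n$. Define
$$a_t(z)=\mathbb E_\omega\alpha_{t,\omega}(z),\qquad b_t(z)=\min\{M,\mathbb E_\omega\gamma_{t,\omega}(z)\}.$$
Both functions take values in $[0,M]$. They depend on the data only through $z_1,\dots,z_{t-1}$ and $z'_{t+1},\dots,z'_n$. Lemma 2 and the bound $L_\rho\le M$ give
$$\mathbb E_{\omega_t}R(h^t)\le\mathbb E_za_t(z)+\mathbb E_zb_t(z).\tag{B.1}$$

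Consider the six random variables
$$\begin{aligned}
X_1&=R(\hat h)-\frac1n\sum_tR_{T''}(h^t),&
X_2&=\frac1n\sum_t\big[R_{T''}(h^t)-R(h^t)\big],\\
X_3&=\frac1n\sum_t\big[R(h^t)-\mathbb E_{\omega_t}R(h^t)\big],&
X_4&=\frac1n\sum_t\big[\mathbb E_za_t(z)-a_t(z_t)\big],\\
X_5&=\frac1n\sum_t\big[\mathbb E_zb_t(z)-b_t(z'_t)\big],&
X_6&=\inf_hR_T(h)-\inf_hR_S(h).
\end{aligned}$$
By (B.1) and Lemma 3,
$$R(\hat h)\le\inf_hR_S(h)+\frac2\rho\,\mathfrak R^{\rm obs}_{T'}(\mathcal H)+\sum_{j=1}^6X_j.\tag{B.2}$$

We claim that each $X_j$ satisfies
$$\mathbb Ee^{\eta X_j}\le e^{\eta^2M^2/(8n)}.\tag{B.3}$$
By Hoeffding's lemma, this bound holds for any average of $n$ martingale differences whose conditional ranges have length at most $M$.

*The variable $X_1$.* Jensen's inequality gives
$$\sum_se^{-\eta R_{T''}(h^s)}\ge n\exp\Big(-\frac\eta n\sum_sR_{T''}(h^s)\Big).$$
Hence the expectation of $e^{\eta X_1}$ over step 3 of the algorithm is at most
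$$\frac1n\sum_te^{\eta(R(h^t)-R_{T''}(h^t))}.$$
The candidates are independent of $T''$, so Hoeffding's lemma applies to each summand.

*The variable $X_2$.* Given the candidates, it is a centered average over $T''$ of the function $\frac1n\sum_tL_\rho(\cdot,h^t)$, which has values in $[0,M]$.

*The variable $X_3$.* Given $T$ and $T'$, its summands are centered. They are independent because the seeds are, and each has range of length at most $M$.

*The variables $X_4$ and $X_5$.* Given $T'$, the summands of $X_4$ are martingale differences in the order $t=1,\dots,n$. Given $T$, those of $X_5$ are martingale differences in the order $t=n,\dots,1$. All conditional ranges have length at most $M$.

*The variable $X_6$.* Condition on $S$ and choose $h$ with $R_S(h)\le\inf R_S+\epsilon$. Then $X_6\le R_T(h)-R_S(h)+\epsilon$. The sample $T$ is drawn from $S$ without replacement. The exponential moments of its average are at most those for sampling with replacement [Hoeffding, 1963, Theorem 4]. Apply Hoeffding's lemma and let $\epsilon\to0$.

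This proves (B.3). By convexity, $\bar X=\frac16\sum_jX_j$ satisfies the same bound. Markov's inequality then gives, with probability at least $1-\delta$,
$$\bar X\le\frac{\eta M^2}{8n}+\frac{\log(1/\delta)}\eta=M\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Substituting in (B.2) proves the theorem. ∎

Below we use the Khintchine inequalities [Haagerup, 1981]. For $q\ge2$ and a real vector $a$,
$$\frac{\|a\|_2}{\sqrt2}\le\mathbb E\Big|\sum_i\sigma_ia_i\Big|,\qquad
\Big(\mathbb E\Big|\sum_i\sigma_ia_i\Big|^q\Big)^{1/q}\le\sqrt{q-1}\,\|a\|_2.\tag{B.4}$$

**Proof of Corollary 1.** Let $v_1,\dots,v_n\in\mathbb R^D$. Jensen's inequality, (B.4) and the triangle inequality in $\ell_{q/2}$ give
$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|_q\le\sqrt{q-1}\Big(\sum_j\Big(\sum_iv_{ij}^2\Big)^{q/2}\Big)^{1/q}\le\sqrt{q-1}\Big(\sum_i\|v_i\|_q^2\Big)^{1/2}.$$
Take $v_i=\Psi_{f_i}(z_i')$. By duality of norms,
$$\frac1\rho\,\mathfrak R^{\rm obs}_{T'}(\mathcal H_p)\le B\sqrt{(q-1)/n}.\tag{B.5}$$
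Apply Theorem 1 and use $n\ge m/5$. The same computation with a single factor proves Remark 3. ∎

### B.2 Bounds in Expectation

**Proof of Theorem 2.** When $T=T'=S$, the cost $C_{t,\omega}$ does not involve $z_t$. Hence
$$\mathbb ER(\hat h)=\frac1m\sum_{t=1}^m\mathbb E\,L_\rho(z_t,h^{C_{t,\omega}}).$$
Lemmas 2 and 3 give the first claim. The second follows from (B.5) with $n=m$ and from $\mathbb E\inf_hR_S(h)\le\inf_hR(h)$. ∎

## C Proofs of the Lower Bounds

### C.1 Arbitrary Learners

**Proof of Theorem 3.** Use $l=|F|$ variables, each with its own factor. Each has an alphabet of size $d$ containing $+1$ and $-1$.

Let $k$ be the largest odd integer not exceeding $B^2/(8M^2)$. Put $r=\lfloor q\rfloor$ and $N=rk$. Then
$$N\ge(q-1)B^2/(24M^2).$$
Split $\mathcal X=[N]$ into $r$ groups of size $k$. Index the $D=2^N$ coordinates by $\epsilon\in\{\pm1\}^N$, and set
$$\Psi_f(i,\pm1)_\epsilon=\pm\Psi^*D^{-1/q}\epsilon_i .$$
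All other labels have feature vector zero.

For $\tau\in\{\pm1\}^N$, define
$$w^\tau_\epsilon=\Lambda D^{-1/p}\,2^{r-1}\,\mathbb I\Big[\sum_{i\in G}\tau_i\epsilon_i>0\text{ for every group }G\Big].$$
Since $k$ is odd, the indicator equals one on a fraction $2^{-r}$ of the coordinates. Thus $\|w^\tau\|_p=\Lambda2^{r/q-1}\le\Lambda$. By symmetry and (B.4),
$$\langle w^\tau,\Psi_f(i,\tau_i)\rangle=\Lambda\Psi^*\,\frac{\mathbb E|\sigma_1+\dots+\sigma_k|}{2k}\ge\frac{\Lambda\Psi^*}{\sqrt{8k}}\ge\frac{\rho M}{l}.$$
Changing a variable away from $\tau_i$ therefore lowers the score by at least $\rho M/l$. So $w^\tau$ has zero margin loss at the example $(i,(\tau_i,\dots,\tau_i))$.

Let $\theta=\frac12\min\{1,\sqrt{N/m}\}$. Under $\mathcal D_\tau$, the input $i$ is uniform. The output is $(\tau_i,\dots,\tau_i)$ with probability $(1+\theta)/2$ and its negative otherwise. Then $\inf_{\mathcal H_p}R\le M(1-\theta)/2$. Every predictor has task risk at least
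$$\frac{M(1-\theta)}2+\frac{M\theta}{Nl}\sum_{i=1}^N\sum_{j=1}^l\mathbb I[\hat y^j(i)\ne\tau_i].$$

Flipping $\tau_i$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac mN\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3m\theta^2}N\le\frac34 .$$
By Pinsker's inequality, the total variation distance is below $2/3$. For uniform $\tau$, each indicator therefore has expectation at least $1/6$. The average excess risk is at least $M\theta/6$, and the bound on $N$ gives the claim. ∎

### C.2 Linear Learners

The construction forces a good linear score to commit to a codeword. Only rare examples reveal which codeword is best.

**Proof of Theorem 4.** *Step 1: reduction to Euclidean features.* Attach each factor to its own three variables, each with alphabet $\{0,\dots,2^k-1\}$. The true output is always zero. The *weight* $|v|$ of a local label is its number of nonzero entries. Put
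$$b=\Big\lfloor\frac{B^2}{(q-1)M^2}\Big\rfloor\ge1,\qquad\kappa=\frac{3B}{2M\sqrt{q-1}},$$
so that $b+1\le\kappa^2$.

We will choose vectors $\chi(x,v)\in\mathbb R^{1+bk}$ of Euclidean norm at most $2$, equal to zero when $|v|\in\{0,2\}$. Let $H$ be the matrix whose $D=2^{1+bk}$ rows are all sign vectors, so that $H^\top H=DI$. Set
$$\Psi_f(x,v)=\frac{\Psi^*H\chi(x,v)}{2\sqrt{q-1}\,D^{1/q}},\qquad u=\frac{\kappa H^\top w}{\Lambda D^{1/q}} .$$
By (B.4), $\|\Psi_f(x,v)\|_q\le\Psi^*$. Every $u$ with $\|u\|_2\le\kappa$ arises from $w=\Lambda Hu/(\kappa D^{1/p})$. This vector has $\|w\|_p\le\Lambda$ because $p\le2$.

Write $\operatorname{cl}(s)=\min\{1,\max\{0,s\}\}$. Truncation at zero amounts to including $y'=y$ in the maximum that defines $L_\rho$. That maximum then splits over the identical factors. Hence $L_\rho=\frac M3(2+\ell)$, where
$$\ell(u,x)=\operatorname{cl}\Big(\max\Big\{\max_{|v|=1}\langle u,\chi(x,v)\rangle-1,\ \max_{|v|=3}\langle u,\chi(x,v)\rangle+1\Big\}\Big).$$

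*Step 2: the distributions.* Let $Q=\{\pm k^{-1/2}\}^k$. Let $V\subseteq Q$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $Q$. Thus $\log|V|\ge k/8$, and in particular $|V|\ge2$.

For $a\in Q$, fix a nearest codeword $c(a)\in V$. A codeword $c\ne c(a)$ is at distance at least $k/8$ from $a$, so
$$\langle a,c\rangle\le3/4.\tag{C.1}$$
There are $3(2^k-1)\ge2^k$ labels of weight one. Fix a surjection $v\mapsto a_v$ from them onto $Q$.

Write $u=(u_0,u^1,\dots,u^b)$ with $u^i\in\mathbb R^k$, and let $e_0,e_{i,j}$ be the corresponding basis vectors. Put
$$\pi=\frac1{4\sqrt k},\qquad\theta=\sqrt{\frac{bk^{3/2}}{64m}}\le\frac18 .$$
The distribution is indexed by $(c_1,\dots,c_b)\in V^b$. An input consists of a uniform block $i\in[b]$ and data of one of three types. Multiples of $a_v$ are placed in block $i$.

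| Type | Probability | Data | $\chi$ at weight one | $\chi$ at weight three |
|---|---|---|---|---|
| 1 | $1/2$ | uniform $j\in[k]$ and sign $s$ | $0$ | $se_{i,j}$ |
| 2 | $1/2-\pi$ | none | $a_v$ | $-e_0$ |
| 3 | $\pi$ | a set $A\subseteq V$ | $\frac43a_v\,\mathbb I[c(a_v)\in A]$ | $-e_0$ |

Codewords enter $A$ independently. The codeword $c_i$ enters with probability $1/2-\theta$, and every other with probability $1/2$.

*Step 3: the excess risk.* Fix any $u$ and a block $i$. Choose $a\in Q$ with the signs of $u^i$. Put $\hat c_i=c(a)$ and
$$\nu=\langle a,u^i\rangle=\|u^i\|_1/\sqrt k .$$
Let $\xi_i$ be the probability that $\hat c_i\in A$ in this block. It equals $1/2-\theta$ if $\hat c_i=c_i$, and $1/2$ otherwise.

For type 1, the mean of $\ell$ is
$$1-\frac1{2k}\sum_j\min\{1,|u^i_j|\}\ge1-\tfrac12\min\{1,\nu/\sqrt k\}.$$
For types 2 and 3, keep only a label with $a_v=a$ in the maximum. The mean of $\ell$ in block $i$ is then at least $g(\nu,\xi_i)$, where
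$$g(\nu,\xi)=\tfrac12-\tfrac14\min\{1,\nu/\sqrt k\}+(\tfrac12-\pi)\operatorname{cl}(\nu-1)+\pi\xi\operatorname{cl}(\tfrac43\nu-1).$$

For $0\le\xi\le1/2$, the slope of $g$ in $\nu\in[0,1]$ is at most $-\pi+2\pi/3<0$. From $1$ to any $\nu\ge1$, the second term falls by at most $\frac14\operatorname{cl}(\nu-1)$. The third rises by at least this amount, and the fourth does not fall. Hence $g(\nu,\xi)\ge g(1,\xi)$ for all $\nu\ge0$.

The vector $u^*=(1,c_1,\dots,c_b)$ has norm $\sqrt{b+1}\le\kappa$, so it comes from $\mathcal H_p$. Its value of $\ell$ has mean $1-1/(2\sqrt k)$ on type 1 and is zero on type 2. By (C.1), it equals $\frac13\mathbb I[c_i\in A]$ on type 3. Its mean in each block is therefore exactly $g(1,\frac12-\theta)$. It follows that every $w\in\mathbb R^D$ satisfies
$$R(h^w)-\inf_{h\in\mathcal H_p}R(h)\ge\frac{M\pi\theta}{9b}\sum_{i=1}^b\mathbb I[\hat c_i\ne c_i].\tag{C.2}$$

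*Step 4: the information bound.* Draw $c_1,\dots,c_b$ independently and uniformly, and condition on all but $c_i$. Compare with the distribution in which every codeword of block $i$ enters $A$ with probability $1/2$. This gives
$$I(c_i;S)\le\frac{m\pi}b\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\theta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{4m\pi\theta^2}b=\frac k{64}\le\frac{\log|V|}8 .$$

Suppose that $\mathbb P(\hat c_i\ne c_i)\le1/4$. The binary entropy of $1/4$ is below $0.57$, so Fano's inequality would give
$$I(c_i;S)\ge\log|V|-\tfrac14\log(|V|-1)-0.57>\tfrac18\log|V|.$$
The last inequality is direct for $|V|=2$. For $|V|\ge3$, it follows from $\frac58\log3>0.57$. This contradiction shows that each error probability exceeds $1/4$.

By (C.2), the average excess risk is at least
$$\frac{M\pi\theta}{36}=\frac{M\sqrt b\,k^{1/4}}{1152\sqrt m}.$$
The theorem follows from $b\ge B^2/(2(q-1)M^2)$. ∎

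## D Proof for Weakly Dependent Examples

**Proof of Theorem 5.** Condition on the selected positions. Within a document, consecutive elements of $S^0$ are more than $a$ steps apart. By Corollary 2.7 of Yu [1994], the joint law of $\mu$ such elements is within total variation distance $(\mu-1)\beta(a)$ of the product of their marginals. Hence the law of $S^0$ is within $m(\frac J{2a}-1)\beta(a)$ of $\mathcal D^N$. The same holds for $S^1$.

Imagine running the algorithm on both samples. The conclusion of Corollary 1, with sample size $N$, holds for both runs except with probability at most $2\delta+2m(\frac J{2a}-1)\beta(a)$.

Next condition on $S$, and let $h_S$ minimize $R_S$ over $\mathcal H_p$. The quantity $\frac12(R_{S^0}(h_S)+R_{S^1}(h_S))$ is an average of $2N$ independent terms in $[0,M]$, and its mean is $R_S(h_S)$. By Hoeffding's inequality, with probability at least $1-\delta$,
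$$\min_{j\in\{0,1\}}\ \inf_{h\in\mathcal H_p}R_{S^j}(h)\le R_S(h_S)+M\sqrt{\frac{\log(1/\delta)}{4N}} .$$
Combining these events and substituting $N=mJ/(2a)$ proves the theorem. ∎
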